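\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\bf Limiting Spectral Gaps of Complex Wigner Matrices with a Slowly Growing Number of Open Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider the matrix $H+i\Gamma$. Here $H$ is an $n$ by $n$ complex Hermitian Wigner matrix whose entries have independent real and imaginary parts and bounded moments of every order, and $\Gamma\ge0$ is a deterministic matrix of rank $k_n$ whose nonzero eigenvalues are bounded away from $0$ and $\infty$. The smallest imaginary part of an eigenvalue, called the spectral gap, is the decay rate of the longest lived state of a system with $k_n$ open channels. For the exactly solvable counterpart of this model, a circular unitary matrix with $k_n$ rows and columns removed, the limit laws of the spectral radius were found by Jiang and Qi, Gui and Qi, and Miao and Qi. We show that laws of the same type hold without unitary invariance. There is a small absolute constant $c_0>0$ such that, for $1/c_0\le k_n\le n^{c_0}$, the smallest imaginary parts are asymptotically Poisson. Their intensity is explicit, and it depends neither on the distribution of the entries nor on the eigenvectors of $\Gamma$. Within this range, the gap has Gumbel fluctuations if $k_n\to\infty$ and $\Gamma$ is a fixed multiple of a projection, and Weibull fluctuations if the rank and the nonzero eigenvalues of $\Gamma$ are fixed.
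\end{abstract}

\section{Introduction}\label{intro}

Random matrices entered physics as a model for the resonances of heavy nuclei. Their usefulness rests on universality: a law computed for a solvable ensemble should hold for matrices that have no special structure. For Hermitian matrices with independent entries this has been proved for the local eigenvalue statistics (see, e.g., Tao and Vu~\cite{TV} and Erd\H{o}s et al.~\cite{EYY}) and for several extreme value statistics. Examples are the extreme spacings (Bourgade~\cite{Bourgade}, Landon et al.~\cite{LLM}) and the largest entries of eigenvectors (Benigni and Lopatto~\cite{BL}, Osman~\cite{Osman}).

A system that can decay through $k$ channels is described by a non-Hermitian matrix, and its behavior at long times is governed by one extreme eigenvalue. The solvable model in discrete time is the truncation of \.Zyczkowski and Sommers~\cite{ZS}, in which $k=k_n$ rows and columns are removed from an $n\times n$ Haar unitary matrix. The spectral radius of this matrix is well understood. Jiang and Qi~\cite{JQ} obtain a Gumbel limit when $k_n/n$ stays away from $0$ and $1$. Gui and Qi~\cite{GQ} treat the other cases, including a Weibull limit for fixed $k$, except when $k_n$ lies between the orders $\log n$ and $(\log n)^3$. Miao and Qi~\cite{MQ} settle that last range, and Ma and Meng~\cite{MM} have since found the limit laws for the largest real part. All these proofs start from the determinantal joint density of the eigenvalues. They leave open whether the answers belong to open systems in general or only to the Haar measure.

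In this paper we study this question for the standard model in continuous time,
\[
H+i\Gamma,\qquad H=H^*,\quad \Gamma\ge 0,\quad \operatorname{rank}\Gamma=k_n,
\]
where the entries of $H$ are independent up to symmetry; see Fyodorov and Savin~\cite{FSavin} for a survey. Its eigenvalues $\bz_1,\dots,\bz_n$ lie in the closed upper half plane, and the numbers $2\im\bz_j$ are the resonance widths. We call
\[
\xi_n=\min_{1\le j\le n}\im \bz_j
\]
the spectral gap. The contraction $\exp(i(H+i\Gamma))$ plays the role of the truncated unitary matrix, and its spectral radius is $e^{-\xi_n}$.

For Gaussian $H$, Haake et al.~\cite{Haake} find that the cloud of resonances separates from the real axis when $k_n$ is proportional to $n$. For the Gaussian unitary ensemble (GUE) and fixed $k$, Fyodorov and Sommers~\cite{FS97} compute the density of the widths, and Fyodorov and Khoruzhenko~\cite{FK} compute the correlation functions. The narrowest resonance in a spectral window is discussed in Fyodorov and Sommers~\cite{FS03} by means of the unitary model with one channel, and the broadest resonances for the GUE with one channel are studied by Fyodorov et al.~\cite{FKP}. For non-Gaussian Wigner matrices, the results we know concern bounded rank. They locate the outliers and give estimates for the imaginary parts of the other eigenvalues; see O'Rourke and Wood~\cite{OW}, Rochet~\cite{Rochet}, and Dubach and Erd\H{o}s~\cite{DE}. To our knowledge, no limit law for $\xi_n$ has been proved for such matrices.

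We obtain this law for complex Wigner matrices with bounded moments, when $k_n$ lies between a large constant and a small power of $n$ and the nonzero eigenvalues of $\Gamma$ are of order one. The entries may be discrete, and the eigenvectors of $\Gamma$ are arbitrary. The range includes the whole window between $\log n$ and $(\log n)^3$. In that window even the narrowest resonance is much wider than the spacing of the eigenvalues of $H$, so $\xi_n$ cannot be read off from the eigenvectors of $H$ by perturbation theory.

Section~\ref{main} contains the results and some remarks on the method and its limits. Section~\ref{proof} contains the auxiliary lemmas, followed by the proofs of the theorems.

\section{Main Results}\label{main}

Let $\Lambda(x)=\exp(-e^{-x})$ be the Gumbel distribution, and put $\tau(\lambda)=\lambda-1-\log\lambda$ for $\lambda>0$. For comparison we first recall the result for the solvable model. The new results are Theorems~\ref{thm-main} to \ref{thm-weibull}.

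\begin{theorem}\label{thm-MQ} (Miao and Qi~\cite{MQ})
Let $r_n$ be the spectral radius of the upper left $(n-k_n)\times(n-k_n)$ block of an $n\times n$ Haar unitary matrix, where $k_n\to\infty$ and $k_n(\log n)^3/n\to0$. Let $\lambda_n\in(0,1)$ solve
\[
\tau(\lambda)+\frac{2}{k_n}\log(1-\lambda)=\frac1{k_n}\log\frac{n}{\sqrt{2\pi}\,k_n^{3/2}},
\]
and put $a_n=(1-k_n\lambda_n/n)^{1/2}$. Then $2a_nn(1-\lambda_n)(r_n-a_n)/\lambda_n$ converges weakly to $\Lambda$.
\end{theorem}

\noindent{\bf Remark 1.} Equation (2.8) in the arXiv version of \cite{MQ} has $2\pi$ in place of $\sqrt{2\pi}$. We have given the constant used in the proof of Lemma 3.7 there. That paper reduces $1-r_n^2$ to the minimum of the variables $S_j/(n+1-j)$, where the $S_j$ are independent Gamma($k_n$) variables. Theorem~\ref{thm-main} shows that a description of this kind survives for Wigner matrices.

\medskip

By a {\it Wigner matrix} we mean an $n\times n$ Hermitian matrix $H$ such that the $n^2$ real variables
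\begin{equation}\label{coordinates}
\sqrt n\,H_{aa},\qquad \sqrt{2n}\operatorname{Re}H_{ab},\qquad \sqrt{2n}\im H_{ab}\qquad (a<b)
\end{equation}
are independent, have mean $0$ and variance $1$, and have $p$-th absolute moments bounded by constants $C_p$, independent of $n$, for every $p$. If they are Gaussian, $H$ is a GUE matrix. We write $k=k_n$ and assume throughout that
\begin{equation}\label{Gamma}
\Gamma=VDV^*,\qquad V^*V=I_k,\qquad D=\diag(\gamma_1,\dots,\gamma_k),\qquad \gamma_-\le\gamma_c\le\gamma_+ .
\end{equation}
Here $\gamma_\pm$ are positive constants, while the $n\times k$ matrix $V$ and the numbers $\gamma_c$ are deterministic and may depend on $n$.

Put $b_c=\gamma_c+1/\gamma_c\ge 2$. Let $\rho(s)=\frac1{2\pi}\sqrt{(4-s^2)_+}$ be the semicircle density, and let $\mathcal E_1,\dots,\mathcal E_k$ be independent standard exponential variables. For $s<2$ and $y\ge0$ define
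\begin{equation}\label{mu}
p_n(s,y)=\PP\Big(\sum_{c=1}^k\frac{\mathcal E_c}{b_c-s}\le ny\Big),\qquad
\mu_n(y)=n\int_{-2}^2p_n(s,y)\rho(s)\,ds .
\end{equation}
The function $\mu_n$ is continuous and increases strictly from $0$ to $n$.

\begin{theorem}\label{thm-main}
There is an absolute constant $c_0>0$ with the following property. Let $H$ be a Wigner matrix, let $\Gamma$ satisfy \eqref{Gamma}, and assume that for all large $n$
\begin{equation}\label{cc}
1/c_0\le k_n\le n^{c_0}.
\end{equation}
Then the point process $\{\mu_n(\im\bz_j),\,1\le j\le n\}$ converges weakly to the Poisson process of unit rate on $[0,\infty)$. In particular,
\[
\sup_{y\ge0}\big|\PP(\xi_n>y)-e^{-\mu_n(y)}\big|\to0\quad\mbox{as }n\to\infty.
\]
If $H$ is a GUE matrix, the lower bound in \eqref{cc} is not needed.
\end{theorem}

\begin{theorem}\label{thm-gumbel}
Let $H$ be a Wigner matrix. Assume that $\gamma_1=\dots=\gamma_k=\gamma$ is fixed, $k_n\to\infty$ and $k_n\le n^{c_0}$. Put $\beta=(1+\gamma)^2/\gamma$, and let $\lambda_n$ be the unique solution in $(0,1)$ of
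\begin{equation}\label{lambda}
\tau(\lambda)+\frac{5}{2k_n}\log(1-\lambda)=\frac1{k_n}\log\frac{n\beta^{3/2}}{\sqrt8\,\pi k_n^2}.
\end{equation}
Then $(A_n-\xi_n)/B_n$ converges weakly to $\Lambda$, where
\[
A_n=\frac{k_n\lambda_n}{\beta n},\qquad B_n=\frac{\lambda_n}{\beta n(1-\lambda_n)}.
\]
The same holds for the normalized spectral radius $(e^{-\xi_n}-e^{-A_n})/B_n$.
\end{theorem}

\begin{theorem}\label{thm-weibull}
Let $H$ be a Wigner matrix, and let $k\ge1/c_0$ and $\gamma_1,\dots,\gamma_k$ be fixed. Then for $x\ge0$
\[
\PP\big(n^{1+1/k}\xi_n>x\big)\to\exp\Big(-\frac{x^k}{k!}\int_{-2}^2\prod_{c=1}^k(b_c-s)\,\rho(s)\,ds\Big).
\]
For the GUE this holds for every $k\ge1$.
\end{theorem}

\noindent{\bf Remark 2.} Theorem~\ref{thm-gumbel} tells us how many channels are needed to open the classical gap $k_n/(\beta n)$, which is half the Weisskopf width at the center of the spectrum. Its proof shows that $\sqrt{k_n}(1-\lambda_n)\to\infty$, so that $\tau(\lambda_n)=(\log n+O(\log k_n))/k_n$. Hence $\beta n\xi_n/k_n$ tends in probability to $0$ if $k_n/\log n\to0$, and to $1$ if $k_n/\log n\to\infty$. If $k_n/\log n\to\alpha\in(0,\infty)$, it tends to the root $\lambda\in(0,1)$ of $\tau(\lambda)=1/\alpha$.

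\medskip

\noindent{\bf Remark 3.} The proof of Theorem~\ref{thm-main} has three parts.

The first part treats the GUE. Lemma~\ref{identity} turns the imaginary parts into a Hermitian statistic. It takes the place of the identity of Kostlan~\cite{Kostlan} type used in \cite{JQ,GQ,MQ}, and its proof begins with the Schur decomposition as in \cite{FK}. For $k=1$, formula \eqref{mu} agrees with the limiting density in \cite[eq.~(16)]{FKP}.

The second part controls non-normality. The number of eigenvalues below a horizontal line is given by the winding number of a $k\times k$ determinant. To compare two ensembles we need a lower bound for the smallest singular value of this $k\times k$ matrix along the entire line, and a bound that is exponentially small in $k$ would not reach beyond $k\asymp\log n$. Lemma~\ref{stability} gives a polynomial bound. It uses only the expected number of eigenvalues for rank one changes of $\Gamma$, together with the classical length--area method (see Hayman~\cite{Hayman}).

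The third part removes the Gaussian assumption. Lemma~\ref{coupling} couples a Wigner matrix that has a small Gaussian component with the GUE, simultaneously at all energies and including the eigenvectors. Couplings of eigenvalues along Dyson Brownian motion are used for extreme statistics in \cite{Bourgade}. Our coupling is static and rests on quantum unique ergodicity, whose use for universality appears in Bourgade et al.~\cite{BYY}. The estimate we need, Lemma~\ref{que}, is of the type proved by Cipolloni et al.~\cite{CES}, and we derive it by the method of characteristics as in von Soosten and Warzel~\cite{SW} and Cipolloni et al.~\cite{CEH}. The last step is the four moment method of \cite{TV,EYY}, with a smoothed maximum as in \cite{LLM}.

\medskip

\noindent{\bf Remark 4.} The proof gives $c_0=10^{-9}$, which we have not tried to improve. We do not treat larger $k_n$, small fixed $k$ with non-Gaussian entries, or real symmetric matrices.

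\section{Proofs}\label{proof}

We begin with notation. The letters $C$ and $c$ denote positive constants that do not depend on $n$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. An event has {\it overwhelming probability} if its complement has probability $O(n^{-q})$ for every $q$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for each $\varepsilon>0$ the bound $|X|\le n^\varepsilon Y$ has overwhelming probability, uniformly in all parameters. This relation is preserved by sums and maxima over polynomially many indices. By considering high moments, one sees that it is also preserved by integration over a bounded parameter set, provided the integrands are polynomially bounded. We write $X_n=O_p(a_n)$ if $X_n/a_n$ is tight. We fix
\[
c_0=10^{-9},\qquad t=n^{-1/10000},\qquad \omega=n^{-3/5}.
\]
Let $m(z)=\int\rho(s)(s-z)^{-1}ds$, let $\theta_j$ be the $j/n$ quantile of $\rho$, and put
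\[
\hat\jmath=\min(j,n+1-j),\qquad \ell_j=n^{-2/3}\hat\jmath^{-1/3}.
\]

The first three lemmas are known.

\begin{lemma}\label{local} (Erd\H{o}s et al.~\cite{EKYY}; Bloemendal et al.~\cite[Theorems 2.12, 2.16 and (2.33)]{BEKYY})
Let $H$ be a Wigner matrix with eigenvalues $x_1\le\dots\le x_n$ and orthonormal eigenvectors $\psi_j$, and let $u$ be a deterministic unit vector. Then $|x_j-\theta_j|\prec\ell_j$ (rigidity) and $|u^*\psi_j|^2\prec1/n$. For fixed $\varepsilon>0$ and $z=E+i\eta$ with $|E|\le10$ and $n^{-1+\varepsilon}\le\eta\le10$,
\[
\Big|\frac1n\Tr(H-z)^{-1}-m(z)\Big|\prec\frac1{n\eta},\qquad |u^*(H-z)^{-1}u-m(z)|\prec\frac1{\sqrt{n\eta}}.
\]
\end{lemma}

By rigidity, every interval of length $l\ge1/n$ contains $O_\prec(nl)$ eigenvalues. Hence, for $y>0$,
\begin{equation}\label{abs}
\sup_{E\in\R}\frac1n\sum_{j=1}^n\frac1{|x_j-E-iy|}\prec1+\frac1{ny}.
\end{equation}

\begin{lemma}\label{matching} (Erd\H{o}s et al.~\cite[Lemma 3.4]{EYY})
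For every Wigner matrix $H$ there is a Wigner matrix $W$ with the following property. If $X$ is an independent GUE matrix and
\begin{equation}\label{divisible}
\widetilde H=\sqrt{1-t}\,W+\sqrt t\,X,
\end{equation}
then for large $n$ the variables \eqref{coordinates} of $H$ and of $\widetilde H$ have the same first three moments, and their fourth moments differ by $O(t)$.
\end{lemma}

\begin{lemma}\label{gamma} (Miao and Qi~\cite[Lemma 3.4]{MQ})
Let $P(k,\cdot)$ be the Gamma($k$) distribution function. If $k=k_n\to\infty$, $\delta_n\to\infty$ and $\delta_n/\sqrt k\to0$, then uniformly in $0<\lambda\le1-\delta_n/\sqrt k$
\[
P(k,k\lambda)=(1+o(1))\frac{e^{-k\tau(\lambda)}}{\sqrt{2\pi k}\,(1-\lambda)}.
\]
\end{lemma}

We next collect some properties of the functions in \eqref{mu}.

\begin{lemma}\label{properties}
(a) The function $p_n(s,y)$ is non-increasing in $s$. For $a\ge0$ we have $p_n(s,(1+a)y)\le(1+a)^kp_n(s,y)$, and if $s\le1$, also $p_n(s-a,y)\le(1+a)^kp_n(s,y)$.

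(b) The function $\log\mu_n$ is concave on $(0,\infty)$.

(c) If $x>0$ is fixed and $\mu_n(y)=x$, then $cn^{-1-1/k}\le y\le k/n$ for large $n$.
\end{lemma}

\pf (a) Monotonicity is clear. The density of $(\mathcal E_1,\dots,\mathcal E_k)$ decreases along rays, so dilating a set by the factor $1+a$ multiplies its probability by at most $(1+a)^k$. This gives the first inequality. The second follows from it, since $b_c-s+a\le(1+a)(b_c-s)$ for $s\le1$.

(b) After the substitution $\mathcal E_c=e^{w_c}$, the number $\mu_n(e^u)/n$ is the integral of the log-concave function $\rho(s)\prod_c\exp(w_c-e^{w_c})$ over those $(s,w)$ for which $|s|<2$ and
\[
\sum_c\exp\big(w_c-u-\log(b_c-s)\big)\le n .
\]
These conditions define a convex set of triples $(s,w,u)$. By Pr\'ekopa's theorem~\cite{Prekopa}, marginals of log-concave functions are log-concave. So $\log\mu_n(e^u)$ is concave in $u$. It is also increasing, and $u=\log y$ is concave in $y$.

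(c) If $s\le0$, then $b_c-s\ge2$, and $p_n(s,k/n)\ge1/2$ by Markov's inequality. Thus $\mu_n(k/n)\ge n/4$. The lower bound follows from $\mu_n(y)\le n(Cny)^k$. \eop

The following two lemmas prove Theorem~\ref{thm-main} for the GUE. We write $\Delta(\cdot)$ for the Vandermonde determinant.

\begin{lemma}\label{identity}
Let $H$ be a GUE matrix and $\Gamma$ any deterministic Hermitian matrix. Let $\bz_j$ be the eigenvalues of $H+i\Gamma$, and let $\psi_j$ be orthonormal eigenvectors of $H+\Gamma$. Then the multisets $\{\im\bz_j\}_{j\le n}$ and $\{\psi_j^*\Gamma\psi_j\}_{j\le n}$ have the same distribution.
\end{lemma}

\pf Suppose first that $\Gamma$ is random, independent of $H$, and has a density $g$ that is invariant under unitary conjugation. Let $F\ge0$ be a symmetric function on $\R^n$. Write $H+i\Gamma=UZU^*$, where $U$ is unitary and $Z$ is upper triangular with diagonal $z=x+iy$. The Jacobian of this decomposition is a constant multiple of $|\Delta(z)|^2$. The Hermitian matrix $Y=(Z-Z^*)/(2i)$ has diagonal $y$, the map $Z\mapsto(x,Y)$ is a linear bijection, and
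\[
\Tr H^2=|x|^2-|y|^2+\Tr Y^2 .
\]
With $\Psi(z)=\Delta(z)\exp(-\frac n4\sum_jz_j^2)$ we therefore have
\[
\E F(\im\bz_1,\dots,\im\bz_n)=C_n\int F(y)\,g(Y)\,e^{-\frac n2\Tr Y^2}\Big(\int_{\R^n}|\Psi(x+iy)|^2dx\Big)dY .
\]
Up to a constant, $\Psi$ is the determinant formed from the first $n$ Hermite functions. It is thus an eigenfunction of the Fourier transform: $\Psi(z)=C_n'\int_{\R^n}e^{-inz\cdot s/2}\Psi(s)\,ds$ for real $z$, and for complex $z$ by analytic continuation. Plancherel's theorem gives
\[
\int|\Psi(x+iy)|^2dx=\int\Delta(s)^2e^{-\frac n2|s|^2+ny\cdot s}\,ds .
\]
Consequently
\begin{equation}\label{common}
\E F(\im\bz_1,\dots,\im\bz_n)=C_n\iint F(Y_{11},\dots,Y_{nn})\,g(Y)\,\Delta(s)^2e^{-\frac n2\Tr(\diag(s)-Y)^2}ds\,dY .
\end{equation}

On the other hand, the pair $(M,\Gamma)$ with $M=H+\Gamma$ has density proportional to $g(\Gamma)\exp(-\frac n2\Tr(M-\Gamma)^2)$. Write $M=U\diag(s)U^*$ and $Y=U^*\Gamma U$, so that $Y_{jj}=\psi_j^*\Gamma\psi_j$. By Weyl's integration formula, $\E F(\psi_1^*\Gamma\psi_1,\dots,\psi_n^*\Gamma\psi_n)$ is a constant multiple of the right side of \eqref{common}. The choice $F=1$ shows that the constant is $1$.

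For deterministic $\Gamma$, apply this to $U\Gamma U^*+\varepsilon X$, with $U$ Haar unitary and $X$ a GUE matrix, all independent, and let $\varepsilon\to0$. Both multisets converge almost surely, because $H+U\Gamma U^*$ has simple spectrum. Their limiting laws do not depend on $U$, by the invariance of the GUE. \eop

\begin{lemma}\label{moments}
Let $H$ be a GUE matrix and $1\le k\le n^{1/20}$. Fix $r\ge1$, and let $y_1,\dots,y_r>0$ depend on $n$ in such a way that $\mu_n(y_l)=O(1)$. Then, uniformly over all $\Gamma$ satisfying \eqref{Gamma},
\begin{equation}\label{factorial}
\E\sum_{j_1,\dots,j_r\ \mathrm{distinct}}\ \prod_{l=1}^r{\bf 1}(\im\bz_{j_l}\le y_l)=\prod_{l=1}^r\mu_n(y_l)+o(1).
\end{equation}
\end{lemma}

\pf Let $(s_j,\psi_j)$ be the eigenpairs of $H+\Gamma$, in random order and with independent uniform phases. Put $v_j=V^*\psi_j\in\C^k$. By Lemma~\ref{identity} we may replace $\im\bz_j$ by $v_j^*Dv_j$. Let $\mathcal B=\{v\in\C^k:|v|^2\le n^{-3/4}\}$. Since $y_l\le k/n$, the condition $v^*Dv\le y_l$ implies $v\in\mathcal B$.

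We claim that on $\R^r\times\mathcal B^r$ the density of $(s_1,\dots,s_r,v_1,\dots,v_r)$ equals
\begin{equation}\label{density}
(1+O(n^{-1/4}))\,w(s_1,\dots,s_r)\prod_{l=1}^r\exp\big(-nv_l^*(I-s_lD+D^2)v_l\big)
\end{equation}
for some function $w$, with a uniform error term. The pair $(s,U)$, where $U=(\psi_1,\dots,\psi_n)$, has density proportional to $\Delta(s)^2\exp(-\frac n2\|\diag(s)-U^*\Gamma U\|_2^2)$ with respect to the product of Lebesgue and Haar measure. Write $U=(Q,Q')$, where $Q$ has $r$ columns. The squared norm in the exponent equals
\[
\sum_{l\le r}\big(s_l^2-2s_lv_l^*Dv_l+2v_l^*D^2v_l\big)-\|Q^*\Gamma Q\|_2^2+\|\diag(s_{r+1},\dots,s_n)-Q'^*\Gamma Q'\|_2^2 .
\]
On $\mathcal B^r$ we have $n\|Q^*\Gamma Q\|_2^2=O(n^{-1/2})$. Fix $Q$ and $s_1,\dots,s_r$, and integrate over the other variables. By Weyl's formula, the last term and $\Delta(s)^2$ together produce a constant multiple of $\Delta(s_1,\dots,s_r)^2\mathcal D(\gamma')$, where
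\[
\mathcal D(\gamma')=\E\prod_{l\le r}\det\big(H'+\diag(\gamma_1',\dots,\gamma_k',0,\dots,0)-s_l\big)^2 .
\]
Here $H'$ is a principal block of order $n-r$ of a GUE matrix, and $\gamma_1',\dots,\gamma_k'$ are the $k$ largest eigenvalues of $Q'^*\Gamma Q'$. If both lists are ordered, interlacing gives $\gamma_c'\le\gamma_c$, and comparing traces gives $\sum_c(\gamma_c-\gamma_c')=\sum_lv_l^*Dv_l=O(n^{-3/4})$.

As a function of one variable $\gamma_c'$, we have $\mathcal D=\E\,\varphi(\sqrt n\gamma_c'+\zeta)$. Here $\zeta=\sqrt nH'_{cc}$ is standard normal and $\varphi$ is a nonnegative polynomial of degree at most $2r$. All polynomials of that degree satisfy $|\E\varphi'(\zeta)|\le C_r\E|\varphi(\zeta)|$, because they form a finite dimensional space. Applying this to translates of $\varphi$, we get $|\partial\log\mathcal D/\partial\gamma_c'|\le C_r\sqrt n$. Hence $\mathcal D(\gamma')=(1+O(n^{-1/4}))\mathcal D(\gamma)$.

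Finally, under Haar measure the $k\times r$ matrix $\mathbf v=(v_1,\dots,v_r)$ has density proportional to $\det(I_r-\mathbf v^*\mathbf v)^{n-k-r}$. On $\mathcal B^r$ this equals $\exp(-n\sum_l|v_l|^2+O(n^{-1/2}))$. This proves \eqref{density}.

Let $q(s,y)$ be the probability of $\{v^*Dv\le y\}$ under the law on $\mathcal B$ with density proportional to $\exp(-nv^*(I-sD+D^2)v)$. By \eqref{density}, the left side of \eqref{factorial} equals
\begin{equation}\label{qsum}
(1+o(1))\,\E\sum_{j_1,\dots,j_r\ \mathrm{distinct}}\ \prod_{l=1}^rq(s_{j_l},y_l){\bf 1}(v_{j_l}\in\mathcal B).
\end{equation}
These laws form an exponential family in $s$ with statistic $v^*Dv$, so $q$ is non-increasing in $s$. Let $y$ be one of the $y_l$, and let $s\le2-n^{-1/8}$. Without the restriction to $\mathcal B$, the law is Gaussian, and the variables $n\gamma_c(b_c-s)|v(c)|^2$ are independent standard exponentials. It gives mass $O(kn^{-1/8})$ to the complement of $\mathcal B$, by Markov's inequality. Thus $q(s,y)=(1+o(1))p_n(s,y)$ uniformly for such $s$. By monotonicity the remaining values of $s$ are negligible, and $n\int q(s,y)\rho(s)ds=\mu_n(y)+o(1)$. Lemma~\ref{properties}(a) also gives
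\[
q_*:=q(-2-1/k,y)\le Cp_n(-2+1/k,y)\le Ck^{3/2}\mu_n(y)/n .
\]

By rigidity and interlacing, with overwhelming probability all $s_j$ exceed $-2-1/k$, and their counting function is within $2n^{1/20}$ of that of $n\rho$. Since $\sum_j|v_j|^2=k$, at most $kn^{3/4}$ of the $v_j$ lie outside $\mathcal B$. On this event
\[
\sum_jq(s_j,y){\bf 1}(v_j\in\mathcal B)=n\int q(s,y)\rho(s)\,ds+O(kn^{3/4}q_*)=\mu_n(y)+o(1),
\]
and every term is at most $q_*=o(1)$. So the restriction to distinct indices in \eqref{qsum} costs $o(1)$, and \eqref{factorial} follows. \eop

We now introduce the objects used to compare two ensembles. For a Hermitian matrix $H$ and $y>0$, let $N(H,y)$ be the number of eigenvalues of $H+i\Gamma$ with imaginary part at most $y$. Put
\[
T_H(z)=I_k+iDV^*(H-z)^{-1}V,\qquad \sigma(H,y)=\inf_{E\in\R}s_{\min}\big(T_H(E+iy)\big),
\]
where $s_{\min}$ is the smallest singular value.

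\begin{lemma}\label{winding}
Let $H$ and $H'$ be $n\times n$ Hermitian matrices, and let $d:\R\to\R$ be bounded and continuous. Suppose that
\[
\sup_{E\in\R}\|T_{H'}(E+d(E)+iy)-T_H(E+iy)\|\le\varepsilon<\sigma(H',y).
\]
Then $N(H,y)=N(H',y)$ and $\sigma(H,y)\ge\sigma(H',y)-\varepsilon$.
\end{lemma}

\pf The second claim is immediate. We have $\det T_H(z)=\det(H+i\Gamma-z)/\det(H-z)$ and $T_H(\infty)=I$. All poles of this ratio are real. By the argument principle, the closed curve $E\mapsto\det T_H(E+iy)$ has winding number $n-N(H,y)$ about $0$. The same holds for $H'$, and replacing $E$ by $E+d(E)$ does not change the winding number. The linear homotopy between the two matrix curves stays invertible, so the winding numbers agree. \eop

The next lemma says that a rational function cannot grow quickly unless it takes the values on a ray many times.

\begin{lemma}\label{lengtharea}
Let $f$ be a nonconstant rational function with $f(\infty)=0$. Let $y_0\in\R$, let $h,d,\kappa,R_0>0$, and put $R_1=R_0(3+2h/d)^{1000(\kappa+1)}$. Let $\nu(R)$ be the number of solutions of $f(z)=iR$ with $\im z\le y_0+h+d$. Assume that
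\begin{itemize}
\item[(i)] $|f|\le R_0$ on the line $\im z=y_0$;
\item[(ii)] $f$ has no pole in the strip $|\im z-y_0-h|<d$;
\item[(iii)] $\int_{R_0}^{R_1}\nu(R)\,dR/R\le\kappa\log(R_1/R_0)$.
\end{itemize}
Then $|f|\le R_1$ on the line $\im z=y_0+h$.
\end{lemma}

\pf Suppose that $|f(z_0)|>R_1$ and $\im z_0=y_0+h$. Put $\varrho(z)=1/(|z-z_0|+d)$. Take $R\in(R_0,R_1)$ that is not the modulus of a critical value of $f$. The component of $\{|f|>R\}$ containing $z_0$ is bounded and lies above the line $\im z=y_0$. By the maximum principle it contains a pole. Its outer boundary $\Sigma$ is a smooth Jordan curve that surrounds $z_0$ and this pole.

The curve $\Sigma$ contains a point $\zeta=z_0-ir$ with $0<r<h$, and its diameter is at least $\max(r,d)$ by (ii). So $\Sigma$ contains an arc $\Sigma_R$ that starts at $\zeta$, stays in the disc $|z-\zeta|\le(r+d)/4$, and ends on its boundary. In this disc we have $\im z\le y_0+h+d$, $|z-z_0|\le2(h+d)$ and $\varrho\ge\frac45(r+d)^{-1}$. In particular $\int_{\Sigma_R}\varrho\,|dz|\ge1/5$.

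Along $\Sigma_R$ the argument of $f$ is strictly monotone, with speed $|f'/f|$, and the value $iR$ is taken at most $\nu(R)$ times. Hence $\int_{\Sigma_R}|f'/f|\,|dz|\le2\pi(\nu(R)+1)$. The Cauchy--Schwarz inequality gives
\[
\frac1{\nu(R)+1}\le50\pi\int_{\Sigma_R}\varrho^2\,|f/f'|\,|dz| .
\]
Integrate with respect to $dR/R$. The coarea formula for $\log|f|$, whose gradient has length $|f'/f|$, yields
\[
\int_{R_0}^{R_1}\frac{dR}{R(\nu(R)+1)}\le50\pi\int_{|z-z_0|\le2(h+d)}\varrho^2\,d^2z\le100\pi^2\log(3+2h/d).
\]
By (iii) and Jensen's inequality, the left side is at least $\log(R_1/R_0)/(\kappa+1)=1000\log(3+2h/d)$. Since $100\pi^2<1000$, this is a contradiction. \eop

\begin{lemma}\label{stability}
Let $H$ be a GUE matrix and $1\le k\le n^{1/20}$. Fix $x>0$ and let $\mu_n(y)=x$. Then $1/\sigma(H,y)=O_p(k^{2002})$.
\end{lemma}

\pf Put $M(z)=V^*(H+i\Gamma-z)^{-1}V$. The resolvent identity gives $T_H(z)^{-1}=I-iDM(z)$, so it is enough to bound $\|M\|$ on the line $\im z=y$. Let $u$ be uniform on the unit sphere of $\C^k$ and independent of $H$, and put $f(z)=u^*M(z)u$. This is a rational function with $f(z)\sim-1/z$ at infinity, and its poles are eigenvalues of $H+i\Gamma$.

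For real $E$ outside the spectrum, the vector $\phi=(H+i\Gamma-E)^{-1}Vu$ satisfies
\[
\gamma_-|V^*\phi|^2\le\phi^*\Gamma\phi=\im(\phi^*Vu)\le|V^*\phi|.
\]
Thus $|f|\le1/\gamma_-$ on $\R$.

Let $\Gamma_R=\Gamma+R^{-1}Vuu^*V^*$. Since
\[
\det(H+i\Gamma_R-z)=\det(H+i\Gamma-z)\,(1+if(z)/R),
\]
every solution of $f(z)=iR$ is an eigenvalue of $H+i\Gamma_R$. For $R\ge k$, the matrix $\Gamma_R$ satisfies \eqref{Gamma} with $\gamma_++1$ in place of $\gamma_+$, and its parameters $b_c$ exceed those of $\Gamma$ by at most $C/k$. The value of its function \eqref{mu} at $y'$ is therefore at most
\[
n\int p_n(s-C/k,y')\rho(s)\,ds\le e^Cn\int p_n(\min(s,1),y')\rho(s)\,ds\le C'\mu_n(y'),
\]
by Lemma~\ref{properties}(a). Now apply Lemma~\ref{moments} with $r=1$, conditionally on $u$, and then Fubini's theorem and Markov's inequality. For deterministic parameters in Lemma~\ref{lengtharea} with $R_0\ge k$, $\kappa$ fixed and $\mu_n(y_0+h+d)=O(1)$, we obtain
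\begin{equation}\label{fail}
\PP(\mbox{(iii) fails})\le C\mu_n(y_0+h+d)/\kappa+o(1).
\end{equation}

Fix $\varepsilon\in(0,1/2)$ and define $y_1$ by $\mu_n(y_1)=\varepsilon x$. We use Lemma~\ref{lengtharea} twice. First take $y_0=0$, $h=y_1$, $d=y_1/k$, $\kappa=1$ and $R_0=k+1/\gamma_-$. By Lemma~\ref{properties}(a), $\mu_n(h+d)\le e\varepsilon x$. So (ii) and (iii) hold except with probability $C\varepsilon+o(1)$, by Lemma~\ref{moments} and \eqref{fail}. When they hold,
\[
|f|\le R_*:=(k+1/\gamma_-)(3+2k)^{2000}\quad\mbox{on the line }\im z=y_1 .
\]
Next take $y_0=y_1$, $h=y-y_1$, $d=\varepsilon h$, $\kappa=1/\varepsilon$ and $R_0=R_*$. Concavity of $\log\mu_n$ gives
\[
x\varepsilon^{\varepsilon}\le\mu_n(y-d)\le\mu_n(y+d)\le x\varepsilon^{-\varepsilon}.
\]
So the expected number of eigenvalues in the strip in (ii) is at most $C\varepsilon\log(1/\varepsilon)+o(1)$, and (iii) fails with probability at most $C\varepsilon+o(1)$. Outside these exceptional events, $|f|\le C_\varepsilon k^{2001}$ on the line $\im z=y$. As $\varepsilon$ is arbitrary, $\sup_E|f(E+iy)|=O_p(k^{2001})$.

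For a fixed $k\times k$ matrix $M$ we have $\E|u^*Mu|^2=(|\Tr M|^2+\|M\|_2^2)/(k(k+1))$. Writing $u$ as a normalized Gaussian vector and using hypercontractivity for polynomials of degree two, we also have $\E|u^*Mu|^4\le C(\E|u^*Mu|^2)^2$. By the Paley--Zygmund inequality, $|u^*Mu|\ge\|M\|/(2k)$ with probability at least $c$. Conditioning on $H$, we conclude that for every $K>0$
\[
c\,\PP\Big(\sup_E\|M(E+iy)\|>2kK\Big)\le\PP\Big(\sup_E|f(E+iy)|>K\Big).
\]
The lemma follows. \eop

We turn to the matrix \eqref{divisible}. In the next lemma the test vector and the observable may depend on $W$, which is why we give a proof.

\begin{lemma}\label{que}
Let $\widetilde H$ be as in \eqref{divisible}, with orthonormal eigenvectors $\psi_j$. Let $\mathcal F$ be a $\sigma$-field independent of $X$ such that $W$ is $\mathcal F$-measurable.

(a) If $u$ is an $\mathcal F$-measurable unit vector, then $|u^*\psi_j|^2\prec t^{-4}/n$.

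(b) Let $A$ be an $\mathcal F$-measurable Hermitian matrix with $\|A\|\le1$. Let $|E|\le2$, and let $\Pi$ be the spectral projection of $\widetilde H$ for $[E-3\omega,E+3\omega]$. There is an $\mathcal F$-measurable $a\in[-1,1]$ such that $\|\Pi(A-a)\Pi\|\prec n^{-1/20}$.
\end{lemma}

\pf Write $\widetilde H=H_t$, where $H_s=\sqrt{1-t}\,W+X_s$ and $X_s$ is a Hermitian Brownian motion independent of $\mathcal F$, with $X_1$ distributed as a GUE matrix. Put $v_s=1-t+s$. Then $H_s/\sqrt{v_s}$ is a Wigner matrix. Let $m_s$ be the Stieltjes transform of the semicircle law of variance $v_s$. It satisfies $w=-1/m_s(w)-v_sm_s(w)$.

Fix $\varepsilon>0$. Take $z=E+i\eta$ with $|E|\le2$, $\eta\le1$ and $n\eta\im m\ge n^\varepsilon$, where $m=m(z)$. Recall that $|m|\le1$ and that $\im m$ is comparable to $\sqrt{2-|E|+\eta}$. For $0\le s\le t$ put
\[
z_s=z+(t-s)m,\quad\eta_s=\im z_s,\quad G_s=(H_s-z_s)^{-1},\quad J_s=\im G_s=\eta_sG_sG_s^* .
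\]
Then $z_s=-1/m-v_sm$, so that $m_s(z_s)=m$. Also $d\eta_s=-\im m\,ds$ and $\eta_0\le C\im m$. It\^o's formula and Lemma~\ref{local} give
\begin{equation}\label{ito}
dG_s=-G_s\,dX_s\,G_s+e_sG_s^2\,ds,\qquad e_s=\frac1n\Tr G_s-m=O_\prec\Big(\frac1{n\eta_s}\Big).
\end{equation}
For real $\phi$ we have
\[
|z_0+2\sqrt{v_0}\cos\phi|=|1-\sqrt{v_0}\,me^{i\phi}|\,|1-\sqrt{v_0}\,me^{-i\phi}|/|m|\ge t^2/4 .
\]
By rigidity, $\|G_0\|\le5t^{-2}$ with overwhelming probability.

Let $Y_s\ge0$ be a nonzero adapted matrix process. Since $G_s$ is normal, both $|\Tr(Y_sG_s^2)|$ and $\|G_sY_sG_s\|_2$ are at most $\Tr(Y_sJ_s)/\eta_s$. The quadratic variation of $\Tr(Z\,dX_s)$ is $\|Z\|_2^2\,ds/n$. Thus \eqref{ito} gives
\begin{equation}\label{positive}
\Tr(Y_s\,dJ_s)=\Tr(Y_sJ_s)\,dL_s,
\end{equation}
where the real semimartingale $L$, with $L_0=0$, has drift at most $|e_s|/\eta_s$ in absolute value, and $d[L]_s\le ds/(n\eta_s^2)$. We have $\int_0^t(n\eta_s^2)^{-1}ds\le(n\eta\im m)^{-1}\le n^{-\varepsilon}$. By the exponential inequality for continuous martingales, the stochastic exponentials of $L$ and $2L$ stay in $[1/2,2]$ with overwhelming probability.

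(a) Take $Y_s=uu^*$ in \eqref{positive}. With overwhelming probability,
\[
u^*J_tu\le2u^*J_0u\le2\eta_0\|G_0\|^2\le Ct^{-4}\im m .
\]
Choose $E=\theta_j$ and $\eta=n^{2\varepsilon}\ell_j$, so that $n^\varepsilon\le n\eta\im m\le Cn^{3\varepsilon}$. By rigidity the $j$-th eigenvalue is within $\eta$ of $E$. Hence $|u^*\psi_j|^2\le2\eta\,u^*J_tu\le Ct^{-4}n^{3\varepsilon-1}$.

(b) Take $\eta=\omega$, so that $\im m\ge c\,\omega^{1/2}$. Let $a=\Tr(AJ_0)/\Tr J_0$, and write $A$ for $A-a$ from now on. Then $\|A\|\le2$ and $\Tr(AJ_0)=0$. We may assume that $A\neq0$.

We have $\Tr J_s\prec n\im m$, $|\Tr AG_s^2|\le2\Tr J_s/\eta_s$ and $\|G_sAG_s\|_2^2\le4\Tr J_s/\eta_s^3$. By \eqref{ito}, the process $\Tr AG_s$ has drift $O_\prec(\im m/\eta_s^2)$, and its quadratic variation has density $O_\prec(\im m/\eta_s^3)$. Integration gives
\begin{equation}\label{onepoint}
\Tr A(H_s-w)^{-1}-\Tr A\big(H_0-w-sm_s(w)\big)^{-1}=O_\prec(1/\eta_s)
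\end{equation}
for $w=z_s$. The same argument, along the path $s'\mapsto w+(s-s')m_s(w)$, proves \eqref{onepoint} for all $w$ with $|w-z_s|=\eta_s/2$. Indeed, $\im m_s(w)$ is comparable to $\im m$ for such $w$, by Harnack's inequality. Taking imaginary parts in \eqref{onepoint}, and using Cauchy's formula for the derivative, we find
\[
\Tr AG_sG_s^*=O_\prec(\eta_s^{-2}),\qquad \Tr AG_s^2=(1+sm_s'(z_s))\Tr AG_0^2+O_\prec(\eta_s^{-2}).
\]
Here $|m_s'(z_s)|=|m|/|1/m-v_sm|\le1/\im m$. Since $\Tr AG_0G_0^*=0$, we also have
\[
|\Tr AG_0^2|=2\eta_0|\Tr AG_0^2G_0^*|\prec nt^{-6}\im m .
\]
Thus $|\Tr AG_s^2|\prec nt^{-6}+\eta_s^{-2}$.

Now let $S_s=\Tr(J_sAJ_sA)$. By It\^o's formula and \eqref{positive} with $Y_s=AJ_sA$,
\[
dS_s=2S_s\,dL_s+\frac1{2n}\Big((\Tr AG_sG_s^*)^2-\operatorname{Re}\big[(\Tr AG_s^2)^2\big]\Big)ds .
\]
We solve this linear equation by variation of constants and use $S_0\prec nt^{-4}$. The result is
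\[
S_t\prec nt^{-12}+\frac1n\int_0^t\frac{ds}{\eta_s^4}\le nt^{-12}+\frac1{n\omega^3\im m}.
\]
Since $J_t\ge\Pi/(10\omega)$, we conclude that
\[
\|\Pi A\Pi\|^2\le100\,\omega^2S_t\prec n^{-1/5}t^{-12}+n^{-1/10}\le2n^{-1/10}.
\]
This proves (b). \eop

\begin{lemma}\label{coupling}
Let $\widetilde H$ be as in \eqref{divisible} and $k\le n^{c_0}$. On an extension of the probability space there are a GUE matrix $H'$ and a random bounded continuous function $d:\R\to\R$ such that, for $n^{-1-2c_0}\le y\le\omega$,
\[
\sup_{E\in\R}\|T_{H'}(E+d(E)+iy)-T_{\widetilde H}(E+iy)\|\prec n^{-1/500}.
\]
\end{lemma}

\pf Let $W'$ be a GUE matrix independent of $(W,X)$, and let $\mathcal F$ be generated by $W$ and $W'$. We shall rotate $W'$ so that it is close to $W$, by a unitary matrix that almost fixes $V$.

Put $L=\lceil n^{1/50}\rceil$. Divide $\{1,\dots,n\}$ into blocks $I$ of consecutive integers with $L\le|I|\le2L$. Let $P_I$ and $P_I'$ be the projections onto the eigenvectors of $W$ and $W'$ with indices in $I$. We first show that for a deterministic unit vector $u$
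\begin{equation}\label{blocks}
\sum_I\big|u^*P_Iu-|I|/n\big|\prec L^{-1/3}.
\end{equation}
Let $\nu_u$ be the spectral measure of $W$ at $u$. Divide $\R$ into consecutive intervals $K_I$ of semicircle mass $|I|/n$. By Lemma~\ref{local}, $u^*P_Iu=\nu_u(K_I)+O_\prec(1/n)$, and intervals of length $l\ge1/n$ have $\nu_u$-mass $O_\prec(l)$. Convolve $\nu_u$ and $\rho$ with the Cauchy density of width $\eta=L^{2/3}/n$. For each of the two measures this moves mass $O_\prec(\eta)$ across each endpoint of the $K_I$, and hence mass $O_\prec(\eta n/L)=O_\prec(L^{-1/3})$ in total. By Lemma~\ref{local} the smoothed densities differ by $O_\prec((n\eta)^{-1/2})=O_\prec(L^{-1/3})$ on $[-3,3]$. Their mass outside that interval is $O_\prec(\eta)$. This proves \eqref{blocks}, and the same bound holds for $P_I'$.

As $k\le L$, there are polar decompositions $P_IV=Q_I(V^*P_IV)^{1/2}$ and $P_I'V=Q_I'(V^*P_I'V)^{1/2}$, where $Q_I$ and $Q_I'$ are isometries from $\C^k$ into the ranges of $P_I$ and $P_I'$. Choose an $\mathcal F$-measurable unitary $U$ with $UP_I'U^*=P_I$ and $UQ_I'=Q_I$ for all $I$. Then
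\[
UV-V=\sum_IQ_I\big((V^*P_I'V)^{1/2}-(V^*P_IV)^{1/2}\big).
\]
The $Q_I$ have orthogonal ranges, and $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|$ for $A,B\ge0$. By \eqref{blocks} and polarization,
\begin{equation}\label{UV}
\|UV-V\|^2\le\sum_I\|V^*(P_I'-P_I)V\|\prec k^2n^{-1/150}.
\end{equation}

Define
\[
H'=\sqrt{1-t}\,W'+\sqrt t\,U^*XU,\qquad \Xi=\sqrt{1-t}\,(UW'U^*-W).
\]
The matrix $U^*XU$ is a GUE matrix independent of $\mathcal F$. So $H'$ is a GUE matrix, and $UH'U^*=\widetilde H+\Xi$. The matrix $\Xi$ commutes with every $P_I$. By rigidity for $W$ and $W'$, we have $\|\Xi P_I\|\prec L\ell_j$ for each $j\in I$. Write $\Xi=\Xi_1+\Xi_2$, where $\Xi_2$ is the part on the blocks that contain an index with $\hat\jmath\le n^{19/20}$. Then
\begin{equation}\label{Xi}
\|\Xi_1\|\prec Ln^{-59/60},\qquad\|\Xi_2\|_1\prec L\sum_{\hat\jmath\le2n^{19/20}}\ell_j\le CLn^{-1/30}.
\end{equation}

Take a grid in $[-2,2]$ with spacing between $\omega/2$ and $\omega$ that contains $\pm2$. At each grid point apply Lemma~\ref{que}(b) to $A=\Xi_1/\|\Xi_1\|$, and put $d=a\|\Xi_1\|$. Extend $d$ linearly between grid points and by constants outside $[-2,2]$. Let $\Pi_E$ be the spectral projection of $\widetilde H$ for $[E-\omega,E+\omega]$. With overwhelming probability $\Pi_E=0$ for all $|E|>2+2\omega$. By convexity of the norm,
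\begin{equation}\label{window}
\sup_{E\in\R}\|\Pi_E(\Xi_1-d(E))\Pi_E\|\prec n^{-1/20}\|\Xi_1\|.
\end{equation}

All the bounds below hold simultaneously for $E\in\R$. Put $z=E+iy$, $R=|\widetilde H-z|^{-1/2}$ and $\Upsilon=t^{-4}n^{2c_0}$. By Lemma~\ref{que}(a) and \eqref{abs},
\begin{equation}\label{Ru}
|Ru|^2\prec\Upsilon|u|^2\quad\mbox{for every $\mathcal F$-measurable vector }u .
\end{equation}
Applied to the eigenvectors of $\Xi_2$, this gives $\|R\,\Xi_2R\|\prec\Upsilon\|\Xi_2\|_1$. We also have $\|R\Pi_E\|\le y^{-1/2}$ and $\|R(I-\Pi_E)\|\le\omega^{-1/2}$. By \eqref{Xi} and \eqref{window}, the matrix $K=R(\Xi-d(E))R$ therefore satisfies
\[
\|K\|\prec\Upsilon\|\Xi_2\|_1+\|\Xi_1\|\Big(\frac{n^{-1/20}}{y}+\frac1{\sqrt{y\omega}}\Big)\prec\Upsilon Ln^{-1/30}\le2\Upsilon n^{-1/75}.
\]
The matrix $\Theta=R(\widetilde H-z)R$ is unitary, and
\[
V^*(\widetilde H-z)^{-1}V=(RV)^*\Theta^{-1}RV,\qquad V^*(H'-z-d(E))^{-1}V=(RUV)^*(\Theta+K)^{-1}RUV .
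\]
Apply \eqref{Ru} to the columns of $V$, $UV$ and $UV-V$. The difference of the two matrices above then has norm
\[
O_\prec\big(k\Upsilon(\|K\|+\|UV-V\|)\big)=O_\prec\big(k\Upsilon^2n^{-1/75}+k^2\Upsilon n^{-1/300}\big),
\]
by \eqref{UV}. Since $\Upsilon\le n^{1/2000}$ and $k\le n^{c_0}$, this is $O_\prec(n^{-1/500})$. \eop

The last lemma removes the Gaussian component.

\begin{lemma}\label{lindeberg}
Let $H$ and $\widetilde H$ be as in Lemma~\ref{matching}, and let $k\le n^{c_0}$. Fix $r$, and let $y_1,\dots,y_r\in[n^{-1-2c_0},\omega]$. Assume that $\PP(\min_l\sigma(\widetilde H,y_l)\ge t^{1/20})\to1$. Then the total variation distance between the laws of $(N(H,y_l))_{l\le r}$ and $(N(\widetilde H,y_l))_{l\le r}$ tends to $0$.
\end{lemma}

\pf Put $\delta=t^{1/10}$ and $p=\lceil\log n\rceil$. Let $\mathcal G$ consist of the points $E+iy_l$ with $E\in n^{-4}\mathbb Z$, $|E|\le n$ and $l\le r$. Let $\chi:[0,\infty]\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. For $\varphi:\mathbb Z^r\to[0,1]$ define
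\[
Z(H)=\sum_{z\in\mathcal G}\big(\delta\|T_H(z)^{-1}\|_2\big)^{2p},\qquad\Phi(H)=\varphi\big(N(H,y_1),\dots,N(H,y_r)\big)\chi(Z(H)),
\]
where $Z=\infty$ if one of the matrices is singular. We note two deterministic facts, valid for large $n$.

First, if $\min_l\sigma(H,y_l)\ge t^{1/20}$, then $Z(H)\le1$. Indeed, each of the $O(n^5)$ terms is at most $(\sqrt k\,t^{1/20})^{2p}$.

Second, if $Z(H)\le2$ and $\|H\|\le4$, then $\min_l\sigma(H,y_l)\ge\delta/3$. Indeed, $s_{\min}(T_H)\ge\delta/2$ on $\mathcal G$, the derivative of $T_H$ in $E$ is $O(n^3)$, and $\|T_H-I\|=O(1/n)$ for $|E|\ge n$.

We claim that $\E\Phi(H)-\E\Phi(\widetilde H)\to0$ uniformly in $\varphi$. Take $H$ and $\widetilde H$ independent, and exchange their $n^2$ real coordinates one at a time. In each step we compare $H(\alpha)$ and $H(\tilde\alpha)$, where $H(a)=H(0)+aB$ and the Hermitian matrix $B$ has at most two nonzero entries, of modulus $1$. Both are Wigner matrices. The variables $\alpha$ and $\tilde\alpha$ are independent of $H(0)$ and have the same first three moments, and their fourth moments differ by $O(tn^{-2})$.

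Let $\Omega$ be the event that, for all $|a|\le n^{-1/4}$, we have $\|H(a)\|\le4$ and
\[
|u^*(H(a)-z)^{-1}v|\le n^{3c_0}
\]
whenever $\im z\in\{y_1,\dots,y_r\}$ and each of $u,v$ is a coordinate vector or a column of $V$. This event depends only on $H(0)$. For $a=\alpha$ these entries are $O_\prec(n^{2c_0})$, by Lemma~\ref{local} and \eqref{abs}. By the resolvent identity, their maximum at most doubles when $a$ changes by $2n^{-1/4}$. So $\Omega$ has overwhelming probability.

Work on $\Omega$, with $|a|\le n^{-1/4}$ and $1\le j\le5$. On the $r$ lines we have
\[
\|\partial_a^jT_{H(a)}\|\le Ckn^{3c_0(j+1)}\le Cn^{7c_0j}.
\]
In particular, $T_{H(a)}$ varies by $o(\delta)$ over the whole interval. By the second fact and Lemma~\ref{winding}, either $\chi(Z(H(a)))$ vanishes on the whole interval, or all the counts $N(H(a),y_l)$ are constant on it. In both cases $\Phi(H(a))$ is a constant multiple of the smooth function $\chi(Z(H(a)))$.

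At values of $a$ where $Z\le2$, we have $\|T^{-1}\|\le2/\delta$ on $\mathcal G$. There
\[
\|\partial_a^jT^{-1}\|_2\le C(n^{7c_0}/\delta)^j\|T^{-1}\|_2,\qquad\mbox{and so}\qquad|\partial_a^jZ|\le C(pn^{7c_0}/\delta)^jZ .
\]
It follows that $|\partial_a^j\Phi(H(a))|\le C(pn^{7c_0}/\delta)^5\le t^{-3/5}$ throughout the interval.

Expand $\Phi(H(a))$ to fourth order at $a=0$. The complement of $\Omega$ and the event $\max(|\alpha|,|\tilde\alpha|)>n^{-1/4}$ contribute less than any power of $n$. One step therefore changes the expectation by $O((tn^{-2}+n^{-5/2})t^{-3/5})$. The $n^2$ steps together change it by $O(t^{2/5})$, which proves the claim.

By the assumption and the first fact, $\E\chi(Z(\widetilde H))\to1$. The claim with $\varphi=1$ gives $\E\chi(Z(H))\to1$. So the cutoff can be dropped from both expectations. \eop

\noindent{\it Proof of Theorem~\ref{thm-main}.}
Fix $0<x_1<\dots<x_r$ and define $y_l$ by $\mu_n(y_l)=x_l$. We must show that $(N(H,y_l))_{l\le r}$ converges weakly to the vector of counts of the unit rate Poisson process in the intervals $[0,x_l]$.

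For the GUE with $1\le k\le n^{c_0}$, Lemma~\ref{moments} and inclusion--exclusion show that the joint factorial moments of the counts in disjoint intervals converge to those of the Poisson process. The assertion follows by the method of moments.

Now let $H$ be a Wigner matrix and assume \eqref{cc}. By Lemma~\ref{properties}(c), $n^{-1-2c_0}\le y_l\le\omega$ for large $n$. Take $\widetilde H$ from Lemma~\ref{matching} and the GUE matrix $H'$ from Lemma~\ref{coupling}. By Lemma~\ref{stability}, with probability tending to $1$,
\[
\min_l\sigma(H',y_l)\ge n^{-2003c_0}\ge2t^{1/20}.
\]
With overwhelming probability, the error in Lemma~\ref{coupling} is less than $t^{1/20}$. Lemma~\ref{winding} then shows that, with probability tending to $1$,
\[
N(\widetilde H,y_l)=N(H',y_l)\quad\mbox{and}\quad\sigma(\widetilde H,y_l)\ge t^{1/20}\qquad\mbox{for all }l\le r .
\]
By Lemma~\ref{lindeberg}, the counts for $H$ have the same limit as those for $H'$.

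In particular, $\mu_n(\xi_n)$ converges weakly to the standard exponential law. That law is continuous, so the distribution functions converge uniformly. \eop

\noindent{\it Proof of Theorem~\ref{thm-gumbel}.}
The left side of \eqref{lambda} decreases strictly from $\infty$ to $-\infty$ on $(0,1)$, so $\lambda_n$ is well defined. At $\lambda=1-K/\sqrt k$, with $K>0$ fixed, it equals $(O(1)-\frac54\log k)/k$. This is smaller than the right side for large $n$. Hence $\sqrt k(1-\lambda_n)\to\infty$. With $\kappa_n=k(1-\lambda_n)$, this says that $\kappa_n^2/k\to\infty$.

Fix $x\in\R$ and let $y=A_n+B_nx=A_n(1+x/\kappa_n)$. In \eqref{mu} substitute $s=-2+\beta w/\kappa_n$, where $0<w<4\kappa_n/\beta$. Since $b_c+2=\beta$, we get
\[
p_n(s,y)=P(k,k\lambda_n\zeta),\qquad\zeta=\Big(1+\frac x{\kappa_n}\Big)\Big(1-\frac w{\kappa_n}\Big),
\]
and
\[
\rho(s)\,ds=\frac1\pi\Big(\frac\beta{\kappa_n}\Big)^{3/2}\sqrt{w\Big(1-\frac{\beta w}{4\kappa_n}\Big)}\,dw .
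\]
As in \cite{MQ}, we use the identity
\[
k\tau(\lambda_n\zeta)=k\tau(\lambda_n)+k\tau(\zeta)+\kappa_n(1-\zeta),\qquad\mbox{where }\ \kappa_n(1-\zeta)=w-x+xw/\kappa_n .
\]
For fixed $w$ we have $k\tau(\zeta)\to0$ and $(1-\lambda_n\zeta)/(1-\lambda_n)\to1$. Uniformly in $w$, the first quantity is nonnegative and the second is at least $1-o(1)$. So Lemma~\ref{gamma} applies for all $w$. After the factors that do not depend on $w$ are taken out, the integrand is dominated by $C\sqrt w\,e^{-w/2}$. By dominated convergence and \eqref{lambda},
\begin{align*}
\mu_n(y)&=(1+o(1))\frac{ne^{-k\tau(\lambda_n)}}{\sqrt{2\pi k}\,(1-\lambda_n)}\cdot\frac1\pi\Big(\frac\beta{\kappa_n}\Big)^{3/2}\int_0^\infty\sqrt w\,e^{x-w}\,dw\\
&=(1+o(1))\frac{n\beta^{3/2}e^{-k\tau(\lambda_n)}}{\sqrt8\,\pi k^2(1-\lambda_n)^{5/2}}\,e^x=(1+o(1))e^x .
\end{align*}
Theorem~\ref{thm-main} now gives $\PP(\xi_n>A_n+B_nx)\to\exp(-e^x)$, which is the first assertion. The second follows from the mean value theorem, because $A_n\to0$ and $B_n\to0$. \eop

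\noindent{\it Proof of Theorem~\ref{thm-weibull}.}
Let $y=xn^{-1-1/k}$ with $x>0$. The event defining $p_n(s,y)$ is a simplex of volume $(ny)^k\prod_c(b_c-s)/k!$. Since $ny\to0$, the density of $(\mathcal E_1,\dots,\mathcal E_k)$ on this simplex is $1+o(1)$, uniformly in $|s|<2$. Thus
\[
\mu_n(y)\to\frac{x^k}{k!}\int_{-2}^2\prod_{c=1}^k(b_c-s)\,\rho(s)\,ds ,
\]
which also holds for $x=0$. Theorem~\ref{thm-main} gives the result. \eop

\end{document}
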